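# Strongly Nearly Linear-Time Model-Based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based compressive sensing recovers a $k$-tree-sparse signal $x\in\mathbb R^n$ from $O(k)$ noisy measurements $y=Ax+e$, with error $O(\|e\|_2)$. Hegde, Indyk, and Schmidt showed that one iteration of the recovery algorithm can run in nearly linear time when $k\le n^{1/2-\mu}$. Their model-projections are strongly polynomial, but the recovery as a whole is not. It uses $O(\log(\|x\|_2/\|e\|_2))$ iterations, a number that is unbounded as the noise vanishes.

We remove this dependence. For every $k\le n$ and trees of fixed arity, we give a randomized construction of a model-RIP matrix with $O(k)$ rows. With probability at least $0.9$, a deterministic decoder then has error $O(\|e\|_2)$ for all tree-sparse $x$ and all $e$. It uses $O(n\log^2 n+k\log^7 n)$ exact arithmetic operations and comparisons, and it does not need to know the noise level. In particular, noiseless recovery is exact. Analogous results follow for block-sparse and ordinary sparse signals.

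The main ingredient is a sketch with $O(k)$ rows that is based on a real-valued tree code. For any fixed $\varepsilon>0$, it gives $\ell_1$-recovery with approximation factor $O(n^\varepsilon)$ in $O(k(n/k)^\varepsilon\log^4 n)$ operations.

**Keywords:** Model-based compressive sensing, tree-sparsity, strongly polynomial algorithms, tree codes, restricted isometry property.

## 1 Introduction

In compressive sensing, we observe $y=Ax+e$ for an $m\times n$ matrix $A$ and want to approximate the signal $x$. Stable recovery of all $k$-sparse signals takes $\Theta(k\log\frac nk)$ measurements. Structure in the support can reduce this number. The standard example is the *tree-sparsity model*, where the coordinates are the nodes of a tree and the support lies in a rooted subtree with $k$ nodes. For this model, $O(k)$ measurements suffice [BCDH10].

Hegde, Indyk, and Schmidt [HIS14] asked how quickly such signals can be recovered. They gave nearly linear-time model-projections whose running time does not depend on the magnitudes of the coefficients. Their recovery scheme achieves $\|x-\widehat x\|_2\le C\|e\|_2$ in time
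$$O\Big(\big(n\log n+k^2\log n\log^2(k\log n)\big)\log\frac{\|x\|_2}{\|e\|_2}\Big).$$
The last factor is not bounded by any function of $n$. We call an algorithm *strongly nearly linear* if it uses $n\operatorname{polylog} n$ arithmetic operations and comparisons on every input. The natural approaches to such a decoder each meet an obstacle:

1. Iterative methods gain a constant number of bits per step. Even on a known support, a deterministic method that sees $A$ only through matrix-vector products needs more products as the accuracy increases, up to order $k$ [Nem92].
2. Prony's method is exact with $2k$ measurements, but its noise amplification can be exponential in $k$ (see [Moi15]).
3. Hashing-based decoders tolerate any dynamic range, but the standard ones need more than $O(k)$ rows. For trees, the $\ell_1$-variant of the restricted isometry property (RIP) requires $\Omega(k\log\frac nk/\log\log\frac nk)$ rows [IR13].

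**Our contributions** The tree has fixed arity. The matrices are random and are stored in advance. All guarantees hold for all signals and all noise vectors simultaneously.

1. We give a strongly nearly linear recovery scheme with $O(k)$ measurements (Theorem 4). The matrix has the model-RIP, the error is $O(\|e\|_2)$, and the decoder uses $O(n\log^2n+k\log^7n)$ operations for every $k\le n$.
2. Our main technical result is a coarse decoder with $O(k)$ measurements (Theorem 2). It achieves $\ell_1$-approximation factor $O(n^\varepsilon)$ in $O(k(n/k)^\varepsilon\log^4n)$ operations, for any fixed $\varepsilon>0$.

Table 1 compares these results with earlier schemes.

| Paper | Measurement bound | Recovery time | Recovery guarantee |
|---|---|---|---|
| [BCDH10] | $O(k)$ | $O(nk\cdot\lambda)$ | $\ell_2$, factor $O(1)$ |
| [HIS14] | $O(k)$ | $O((n\log n+k^2\operatorname{polylog}n)\cdot\lambda)$ | $\ell_2$, factor $O(1)$ |
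| [GSTV06] | $O(k\log^2n)$ | $k\operatorname{polylog}n$ | $\ell_1$, factor $O(\log k)$ |
| Theorem 2 | $O(k)$ | $O(k(n/k)^\varepsilon\log^4n)$ | $\ell_1$, factor $O(n^\varepsilon)$ |
| Theorem 4 | $O(k)$ | $O(n\log^2n+k\log^7n)$ | $\ell_2$, factor $O(1)$ |

**Table 1.** Uniform recovery of tree-sparse signals. Here $\lambda=\log(\|x\|_2/\|e\|_2)$.

Our bounds count operations on real numbers, not bit operations, and the constants are large. If $k\le n^{1/2-\mu}$ and $\lambda=O(\log n)$, the bound of [HIS14] is already at least as good as ours. We do not know whether $O(n\log n)$ operations suffice at every noise level.

**Our techniques** Once the error is at most $\operatorname{poly}(n)\|e\|_2$, another $O(\log n)$ iterations finish the recovery. The difficulty is to reach this point with $O(k)$ measurements.

Hashing into $O(k)$ buckets isolates most nodes of every rooted subtree of size $k$, because there are only $2^{O(k)}$ such subtrees. However, this step cannot simply be repeated with fewer buckets. The few remaining coefficients may still have about $k$ ancestors, so the residual need not lie in a smaller model. We address this with two tools:

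1. Before hashing, each node stores a constant number of random signed sums of the coefficients below it. An error in a coefficient is then visible at its ancestors as well.
2. Most nodes of a $k$-node subtree lie in lower pieces of size $O(\log\frac nk)$. These pieces are small enough that we can search over all sparse error patterns in each of them.

Together, these tools halve the *rooted subtree* that carries the large part of the residual. The number of rows therefore decreases geometrically from one phase to the next.

**Related work** The closest work is [HIS14]. We use its projections in the final stage and its Lagrangian recursion in the coarse decoder. Later papers improved the projections [BIS17, HJLW17], which leaves the factor $\lambda$ in place. For ordinary sparsity, CoSaMP with exact least squares needs $O(k)$ iterations [NT09]. The idea of using a combinatorial decoder to reduce the dynamic range before an iterative one appears in [GSTV07], with $k\operatorname{polylog}n$ measurements.

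Our encoding is a branching, real-valued relative of Schulman's tree codes [Sch96]; see [CHS18] for linear tree codes over the integers. Subtree sums were used in sparse recovery in [IP11]. Reading an index from a bucket by digit tests is standard [GSTV06].

We also need a fast model-RIP matrix with $O(k)$ rows. The published constructions that we know with optimal row count [AL09, AR14, HIS14, JPS+22, Chi26] give nearly linear time only up to about $k=\sqrt n$. We therefore include a construction for all $k$ in Appendix B.

## 2 Preliminaries

**Structured sparsity** We identify $[n]$ with the nodes of a perfect $d$-ary tree, where $d\ge2$ is fixed. The tree has at most $L=\lceil\log_2(n+1)\rceil$ levels. Every node counts as its own ancestor and descendant, and $D(v)$ denotes the set of descendants of $v$.

A *rooted subtree* is a possibly empty set of nodes that is closed under taking ancestors. There are at most $(ed)^t$ rooted subtrees with $t$ nodes. The model $\mathcal M_s$ consists of the vectors supported in a rooted subtree with at most $s$ nodes. We write
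$$\sigma_s(z)=\min_{z'\in\mathcal M_s}\|z-z'\|_1,\qquad N_v(z)=\|z_{D(v)}\|_2 .$$
For every $\tau\ge0$, the set $\{v:N_v(z)>\tau\}$ is a rooted subtree.

A set of $q\ge1$ nodes has at most $\min(q,d^i)$ ancestors at depth $i$. Summing over $i$ bounds the number of its ancestors by
$$q\big(\log_2(n/q)+3\big),\tag{1}$$
which is increasing in $q$ on $(0,n]$.

**Computational model** Arithmetic operations and comparisons on real numbers have unit cost, as do memory accesses. Constants may depend on $d$ and on the fixed parameters $\varepsilon$ and $\delta$. We assume that $n$ exceeds a constant, since otherwise the identity matrix proves our results.

**Measurement matrices** A matrix $A$ has the $(\delta,k)$-*model-RIP* if
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\qquad\text{for all }x\in\mathcal M_k .$$

**Recovery algorithms** We use two known algorithms. The first is approximate model-iterative hard thresholding (AM-IHT) with boosted head approximation [HIS15], run with the tree projections of [HIS14].

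**Fact 1** ([HIS14, HIS15]). *There are constants $c_0,C_0,\delta_0>0$ with the following property. Let $A$ have the $(\delta_0,c_0k)$-model-RIP, let $x\in\mathcal M_k$, and let $y=Ax+e$. Then $O(t)$ iterations of AM-IHT return $\widehat x\in\mathcal M_{c_0k}$ with $\|x-\widehat x\|_2\le2^{-t}\|x\|_2+C_0\|e\|_2$. Each iteration uses $O(1)$ products with $A$ and $A^T$, and $O(nL+kL^2)$ further operations.*

The second is Chaining Pursuit, in its version with measurement noise.

**Fact 2** ([GSTV06]). *For $1\le s\le n$, there is a random $0/1$ matrix $\Gamma$ with $O(sL^2)$ rows and $O(L^4)$ nonzeros per column that has the following property with probability at least $0.99$. For all $z$ and $e$, given $\Gamma z+e$, one can compute in $O(sL^4)$ operations an $s$-sparse $\widehat z$ with*
$$\|z-\widehat z\|_1\le O(L)\Big(\min_{z'\ s\text{-sparse}}\|z-z'\|_1+\|e\|_1\Big).$$

## 3 A sketch for the tree-sparsity model

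Fix $0<\varepsilon\le\frac12$. Choose a constant $0<\theta\le\frac1{32}$ with
$$400\,\theta\log_2(2ed/\theta)\le\varepsilon,\tag{2}$$
and set $\gamma=\theta/50$. Our sketch first encodes the signal and then hashes the nodes.

### 3.1 The ancestor code

Let $c$ be a sufficiently large constant, depending on $d$ and $\gamma$. For all $v$ and all $u\in D(v)$, choose independent uniform vectors $g_{v,u}\in\{-1,1\}^c$. Define
$$(\Phi z)_v=\sum_{u\in D(v)}z_u\,g_{v,u}\in\mathbb R^c .$$
If $z$ is supported in a rooted subtree, then so is $\Phi z$. The following lemma says that cancellation is rare in these sums, whatever the dynamic range of $z$. We prove it in Appendix A.

**Lemma 1.** *With probability at least $0.99$, the following holds for every rooted subtree $T$ and every $z$ supported in $T$. All but at most $\gamma|T|$ nodes $v\in T$ satisfy $\|(\Phi z)_v\|_\infty\ge N_v(z)/2$.*

### 3.2 Hashing the nodes

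Set $\gamma'=\gamma/(2c+3)$, and choose an integer $\beta$ with $2ed\,\beta^{-\gamma'}\le1/200$. Let $1\le s\le n$ and $1\le r=O(L)$ be integers, and put $b=\lceil n^{1/r}\rceil$. Write $v[1],\dots,v[r]$ for the base-$b$ digits of $v-1$.

Choose $h:[n]\to[\beta s]$ uniformly at random. For each bucket $a\in[\beta s]$ and each $i\in[c]$, the matrix $P_{s,r}$ records the numbers
$$y_0=\sum_{h(v)=a}(\Phi z)_{v,i},\qquad y_j=\sum_{h(v)=a}\frac{v[j]}b\,(\Phi z)_{v,i}\quad(1\le j\le r).$$
Thus $P_{s,r}$ has $O(sr)$ rows. Each of its columns has $O(L^2)$ nonzeros and $\ell_1$-norm $O(L^2)$.

The procedure ReadBuckets estimates $\Phi z$ from noisy versions of these numbers. It starts with $w=0$. For each pair $(a,i)$ with $y_0\ne0$, it rounds each $by_j/y_0$ to the nearest digit by binary search. If these digits name a node $v$ with $h(v)=a$, it sets $w_{v,i}=y_0$. This takes $O(sL)$ operations, and $w$ has $O(s)$ nonzeros.

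**Lemma 2.** *With probability at least $1-200^{-s}$ over $h$, the following holds for all $z\in\mathcal M_s$ and all $e$. Let $w=\mathrm{ReadBuckets}(P_{s,r}z+e)$ and $\tau_1=6b\|e\|_1/(\gamma's)$. Then the set*
$$E=\{v:\|w_v-(\Phi z)_v\|_\infty>\tau_1\}$$
*has at most $\gamma s$ nodes.*

*Proof.* Hash the nodes of a rooted subtree $T$ of size $s$ one at a time. Each lands in an occupied bucket with conditional probability at most $1/\beta$. Hence
$$\Pr[\,s-|h(T)|>\gamma's\,]\le2^s\beta^{-\gamma's}.$$
By a union bound, with probability at least $1-200^{-s}$ this event occurs for no $T$.

Let $T$ be such a subtree containing the support of $z$, and put $\tau=\|e\|_1/(\gamma's)$. Call a bucket *bad* if it contains at least two nodes of $T$, or if one of its measurements has noise larger than $\tau$ in absolute value. There are at most $2\gamma's$ bad buckets, and they contain at most $3\gamma's$ nodes of $T$. Each bad bucket names at most $c$ further nodes. So these buckets contribute at most $(2c+3)\gamma's=\gamma s$ nodes to $E$.

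Now consider any other bucket and a coordinate $i$. If the bucket contains a node $u\in T$, put $f=(\Phi z)_{u,i}$. Otherwise put $f=0$. If $|f|>5b\tau$, then
$$\Big|\frac{by_j}{y_0}-u[j]\Big|\le\frac{2b\tau}{|f|-\tau}<\frac12\qquad\text{for all }j,$$
so $u$ is named and its error is at most $\tau$. If $|f|\le5b\tau$, then $|y_0|\le6b\tau$, and every node in the bucket has error at most $6b\tau=\tau_1$. □

## 4 Coarse recovery for the tree-sparsity model

### 4.1 Halving the tree

Put $H=\log_2(2n/s)\ge1$ and $\ell=200H$. Let $R$ be a rooted subtree. Call $v\in R$ *heavy* if $|R\cap D(v)|>\ell$. Each topmost non-heavy node $v\in R$ defines a *piece* $F=R\cap D(v)$ with *top* $v$. The pieces partition the non-heavy nodes of $R$, and the sets $D(v)$ of different tops are disjoint.

A *guess* for a piece $F$ with top $v$ is a pair $(F',Z)$ such that $F'$ is connected and
$$Z\subseteq F\subseteq F'\subseteq D(v),\qquad|F'\setminus F|\le\theta|F|,\qquad|F\setminus Z|\le\theta|F|.$$
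The set $F'$ adds support nodes that $R$ may have missed. The set $Z$ contains the nodes whose estimates we trust.

**Lemma 3.** *If $|R|\le2s$, then $R$ has at most $s/8$ heavy nodes, and each piece has at most $(2n/s)^\varepsilon$ guesses.*

*Proof.* The lowest heavy nodes have disjoint sets of descendants, so there are at most $2s/\ell=s/(100H)$ of them. Every heavy node is an ancestor of one of them. By (1), the number of heavy nodes is at most
$$\frac{s}{100H}\,(H+\log_2H+9)\le\frac s8 .$$

To describe $F'$, explore outward from $F$ in a fixed order and record whether each child encountered belongs to $F'$. This takes at most $2d|F|$ bits, of which at most $\theta|F|$ are ones. So there are at most $(2ed/\theta)^{\theta\ell}$ choices of $F'$. The same bound holds for $Z$. By (2), the product of the two bounds is at most $2^{\varepsilon H}$. □

To choose $R$, we use the Lagrangian relaxation from [HIS14]. For a threshold $a\ge0$, let
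$$S(a)=\{v:\|w_v\|_\infty>a\},\qquad\mathrm{cost}(a)=\min_{R\text{ rooted subtree}}\ |S(a)\setminus R|+\gamma|R|.$$
A minimizer is found by evaluating the recursion
$$\pi_v=\max\Big(0,\ \mathbf 1[v\in S(a)]-\gamma+\sum_{u\text{ child of }v}\pi_u\Big)$$
on the $O(sL)$ ancestors of $S(a)$. The function $\mathrm{cost}(a)$ is nonincreasing, so line 3 of Algorithm 1 can use binary search.

**Algorithm 1** (Halve)

```
1: function Halve(y, s, r)
2:     w ← ReadBuckets(y)
3:     a ← least element of {0} ∪ {‖w_v‖_∞ : v ∈ [n]} with cost(a) ≤ 2γs
4:     R ← a rooted subtree attaining cost(a)
5:     ẑ ← 0
6:     for each piece F of R do
7:         over all guesses (F′, Z) and all ξ supported in F′,
               minimize  Σ_{u ∈ Z} ‖(Φξ)_u − w_u‖₂²
8:         ẑ ← ẑ + ξ, for any minimizer ξ
9:     return ẑ
```

**Theorem 1.** *Assume the conclusions of Lemmas 1 and 2. Let $z\in\mathcal M_s$ and $y=P_{s,r}z+e$. Then* Halve$(y,s,r)$ *returns $\widehat z\in\mathcal M_{3s}$ with*
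$$\sigma_{\lfloor s/2\rfloor}(z-\widehat z)\le O(bL^{3/2})\,\|e\|_1 .$$
*It uses $O(s(n/s)^\varepsilon L^3)$ operations.*

*Proof.* Let $T$ be a rooted subtree of size $s$ that contains the support of $z$. Take $\tau_1$ and $E$ from Lemma 2. The algorithm does not use $\tau_1$ or the other thresholds below.

*The tree $R$ contains most significant nodes.* Since $S(\tau_1)\setminus T\subseteq E$, we have $\mathrm{cost}(\tau_1)\le2\gamma s$. Hence the threshold chosen in line 3 satisfies $a\le\tau_1$, and
$$|R|\le2s,\qquad|S(\tau_1)\setminus R|\le2\gamma s .$$
Let $T^*=\{v:N_v(z)>4\tau_1\}\subseteq T$. A node of $T^*$ lies in $S(\tau_1)$ unless it is in $E$ or is an exception in Lemma 1. Therefore
$$|T^*\setminus R|\le4\gamma s.\tag{3}$$

Put $z^*=z_{T^*}$. The vector $z-z^*$ has at most $s$ nonzeros, each of size at most $4\tau_1$. Every node has at most $L$ ancestors, so
$$\|z-z^*\|_1\le4s\tau_1,\qquad\sum_v\|(\Phi(z-z^*))_v\|_\infty\le4Ls\tau_1.\tag{4}$$
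Set $\tau_2=5L\tau_1/\gamma$ and $E^*=\{v:\|w_v-(\Phi z^*)_v\|_\infty>\tau_2\}$. Lemma 2, (4), and Markov's inequality give $|E^*|\le2\gamma s$.

*Most pieces have an accurate guess.* Call a piece $F$ with top $v$ *good* if
$$\big|\big((T^*\setminus R)\cup E^*\big)\cap D(v)\big|\le\theta|F|.$$
The sets $D(v)$ are disjoint, so the other pieces contain at most $6\gamma s/\theta$ nodes in total.

For a good piece, $F'=F\cup(T^*\cap D(v))$ and $Z=F\setminus E^*$ form a guess. The vector $\xi=z^*_{D(v)}$ is supported in $F'$ and has objective value at most $c\ell\tau_2^2$. Put $\tau_3=\sqrt{c\ell}\,\tau_2$. The guess that the algorithm selects does at least as well. On $D(v)$, the vector $\Phi\widehat z$ depends only on the $\xi$ selected for this piece. Consequently, the selected set $Z$ of every good piece satisfies
$$\|(\Phi(z^*-\widehat z))_u\|_\infty\le\tau_2+\tau_3\le2\tau_3\qquad\text{for all }u\in Z\setminus E^*.\tag{5}$$

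*The residual has a smaller tree.* Let $T'$ be the union of $T^*$, $R$, and all selected sets $F'$. This is a rooted subtree that contains the supports of $z^*$ and $\widehat z$. By (3), we have $|T'\setminus R|\le(4\gamma+2\theta)s$, so $|T'|\le3s$. In particular, $\widehat z\in\mathcal M_{3s}$.

We discard the following nodes of $T'$:

- those outside $R$, at most $(4\gamma+2\theta)s$;
- the heavy nodes of $R$, at most $s/8$;
- those in pieces that are not good, at most $6\gamma s/\theta$;
- those in the selected sets $F\setminus Z$, at most $2\theta s$;
- those in $E^*$, at most $2\gamma s$;
- the exceptions in Lemma 1 for $T'$ and $z^*-\widehat z$, at most $3\gamma s$.

The total is at most $(\frac18+4\theta+6\gamma/\theta+9\gamma)s<s/2$. By (5) and Lemma 1, every remaining node $u$ has $N_u(z^*-\widehat z)\le4\tau_3$.

Thus the rooted subtree $\{u:N_u(z^*-\widehat z)>4\tau_3\}$ has at most $\lfloor s/2\rfloor$ nodes. Outside this subtree, $z^*-\widehat z$ has $\ell_1$-norm at most $12s\tau_3$. Together with (4), this gives
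$$\sigma_{\lfloor s/2\rfloor}(z-\widehat z)\le12s\tau_3+4s\tau_1=O(bL^{3/2})\|e\|_1 .$$

*Running time.* Lines 2–4 take $O(sL^2)$ operations. There are at most $2s$ pieces, each with at most $(2n/s)^\varepsilon$ guesses. Each guess is a least-squares problem with $O(L)$ equations and unknowns. Gaussian elimination on the normal equations solves it exactly in $O(L^3)$ operations. □

### 4.2 The coarse decoder

We now repeat Halve. Later phases have fewer buckets, so they can afford more digits. This keeps the product of the factors $b$ small.

**Theorem 2.** *Fix $0<\varepsilon\le\frac12$. For every $1\le k\le n$, there is a random matrix $P$ with $O(k)$ rows and columns of $\ell_1$-norm at most $1$ that has the following property with probability at least $0.97$. For all $x\in\mathbb R^n$ and all $e$, a deterministic algorithm given $Px+e$ returns $\widehat x\in\mathcal M_{7k}$ with*
$$\|x-\widehat x\|_1\le O(n^\varepsilon)\big(\sigma_k(x)+\|e\|_1\big).$$
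*The algorithm uses $O(k(n/k)^\varepsilon L^4)$ operations.*

*Proof.* Let $s_j=\lfloor k/2^j\rfloor$ and $r_j=\lceil4(j+1)^2/\varepsilon\rceil$. Let $J$ be the first index with $s_J\le k/L^2$. Then $J=O(\log L)$, and $r_j=O(L)$ for $j<J$.

Stack the matrices $P_{s_j,r_j}$ for $0\le j<J$. If $s_J\ge1$, also stack the matrix $\Gamma$ of Fact 2 for sparsity $s_J$. The number of rows is
$$O\Big(\sum_js_jr_j+s_JL^2\Big)=O(k).$$
The $s_j$ are distinct, so Lemma 1, all instances of Lemma 2, and Fact 2 hold together with probability at least $0.97$. We analyze this matrix first and normalize it at the end.

Start with $x^0=0$. In phase $j$, subtract $P_{s_j,r_j}x^j$ from the corresponding measurements, run Halve, and add its output to $x^j$ to obtain $x^{j+1}$.

Write $x-x^j=z+z'$, where $z\in\mathcal M_{s_j}$ and $\|z'\|_1=\sigma_{s_j}(x-x^j)$. We treat the image of $z'$ as additional noise, of $\ell_1$-norm $O(L^2)\|z'\|_1$. Let $\eta_j=\sigma_{s_j}(x-x^j)+\|e\|_1$. Theorem 1 gives
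$$\eta_{j+1}\le O\big(n^{1/r_j}L^4\big)\,\eta_j .$$
Since $\sum_j1/r_j<\varepsilon/2$, we get $\eta_J\le n^{\varepsilon/2}\,2^{O(\log^2L)}\,\eta_0$.

If $s_J=0$, then $\|x-x^J\|_1\le\eta_J$ and we return $x^J$. Otherwise, we apply Fact 2 to $x-x^J$ and add the result to $x^J$. The error is then $O(L)\eta_J$. The output lies in a rooted subtree with at most $3\sum_{j<J}s_j+s_JL\le7k$ nodes.

Normalizing the columns loses a further factor $O(L^4)$, and $2^{O(\log^2L)}=O(n^{\varepsilon/2})$. This proves the error bound. The costs of Halve sum geometrically to $O(k(n/k)^\varepsilon L^3)$. The subtractions and the final step take $O(kL^4)$ operations. □

## 5 Compressive Sensing Recovery

The remaining ingredient is proved in Appendix B.

**Theorem 3.** *Fix $0<\delta<1$. For every $1\le k\le n$, there is a random matrix with $O(k)$ rows that has the $(\delta,k)$-model-RIP with probability at least $0.95$. Products with this matrix and its transpose take $O(nL+kL^6)$ operations.*

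We can now prove our main result.

**Theorem 4.** *Fix $d\ge2$ and $0<\delta<1$. For every $1\le k\le n$, there is a random matrix $A$ with $O(k)$ rows that has the following properties with probability at least $0.9$.*

1. *$A$ has the $(\delta,k)$-model-RIP.*
2. *For all $x\in\mathcal M_k$ and all $e$, a deterministic algorithm given $Ax+e$ returns $\widehat x\in\mathcal M_{O(k)}$ with $\|x-\widehat x\|_2\le C\|e\|_2$, where $C$ is a constant.*

*The algorithm uses $O(n\log^2n+k\log^7n)$ operations and needs no bound on $\|x\|_2$ or $\|e\|_2$.*

*Proof.* Take $P$ from Theorem 2 with $\varepsilon=\frac12$. Take $A_0$ from Theorem 3 with accuracy $\min(\delta/2,\delta_0)$ and sparsity $\min(n,\lceil8c_0k\rceil)$, where we may assume $c_0\ge1$. Set
$$A=\begin{pmatrix}A_0\\ \rho P\end{pmatrix},\qquad\rho=\sqrt{\frac\delta{2n}} .$$
For every $z$, we have $\|\rho Pz\|_2^2\le\rho^2\|z\|_1^2\le\frac\delta2\|z\|_2^2$. This proves the first property.

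Divide the second block of measurements by $\rho$. The resulting noise has $\ell_1$-norm $O(\sqrt k/\rho)\|e\|_2=O(n)\|e\|_2$. Theorem 2 therefore gives $x'\in\mathcal M_{7k}$ with
$$\|x-x'\|_2=O(n^{3/2})\|e\|_2 .$$

Subtract $A_0x'$ from the first block. Apply Fact 1 to $x-x'\in\mathcal M_{8k}$ with $t=2L$, and add the result to $x'$. The final error is at most
$$2^{-t}\|x-x'\|_2+C_0\|e\|_2=O(\|e\|_2).$$

The coarse decoder uses $O(\sqrt{nk}\,L^4)=O(nL+kL^7)$ operations. The $O(L)$ iterations use $O(nL+kL^6)$ operations each. □

The theorem also covers the block-sparsity model and, with blocks of length one, ordinary sparsity.

**Corollary 1.** *Partition $n$ coordinates into $N$ equal blocks. Consider the signals supported on at most $s\ge1$ blocks, and put $k=sn/N$. The RIP and error guarantees of Theorem 4 hold for these signals with $m=O(k+s\log\frac Ns)$ measurements and $O(n\log^2n+m\log^7n)$ operations. For ordinary $k$-sparse signals, this gives $m=O(k\log\frac{2n}k)$.*

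*Proof.* Pad the number of blocks and their length to powers of two. Place the blocks consecutively on the leaves of a binary tree with $O(n)$ nodes. Apply (1) to the part of the tree above the blocks. It shows that every allowed support lies in a rooted subtree with $O(k+s\log\frac Ns)$ nodes. Now apply Theorem 4, and restrict the matrix and the estimate to the original coordinates. □

## A The ancestor code

*Proof of Lemma 1.* The numbers $N_v(z)$ can have arbitrarily different scales, so we count sign patterns instead of using a net.

Fix a rooted subtree $T$ with $t\ge1$ nodes and a set $W\subseteq T$ with $|W|>\gamma t$. Put $M=c|W|\ge c\gamma t$. For $z\in\mathbb R^T$, $v\in W$, and $i\in[c]$, define
$$X_{v,i}(z)=\mathbf 1\big[(\Phi z)_{v,i}^2\ge N_v(z)^2/4\big].$$
These are $M$ independent random functions of $z$. The signed sum $(\Phi z)_{v,i}$ has second moment $N_v(z)^2$ and fourth moment at most $3N_v(z)^4$. By the Paley–Zygmund inequality, $\mathbb EX_{v,i}(z)\ge3/16$. This also holds when $N_v(z)=0$.

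For each outcome of the signs, the vector $(X_{v,i}(z))_{v,i}$ is determined by the signs of $M$ quadratic polynomials in $t$ variables. Since $M\ge t$, it takes at most $\Pi=(100M/t)^t$ values as $z$ varies [Mat02, Section 6.2]. Let
$$Y=\sup_z\sum_{v,i}\big(\mathbb EX_{v,i}(z)-X_{v,i}(z)\big).$$
Symmetrization and the standard bound on the maximum of $\Pi$ Rademacher sums give
$$\mathbb EY\le2\sqrt{2M\ln\Pi}\le M/16,$$
provided that $c\gamma$ is a sufficiently large constant. Changing one of the $M$ functions changes $Y$ by at most $1$. By McDiarmid's inequality, $\Pr[Y\ge3M/16]\le e^{-M/32}$.

If all nodes of $W$ violate the conclusion of the lemma for some $z$, then all $X_{v,i}(z)$ vanish, and so $Y\ge3M/16$. A union bound over $T$ and $W$ bounds the failure probability by
$$\sum_{t\ge1}(2ed)^te^{-c\gamma t/32},$$
which is at most $0.01$ for large $c$. □

## B A fast model-RIP matrix for every sparsity

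We first reduce the dimension with a standard RIP matrix, as in [NPW14, HIS14]. We then flatten the vector by repeated randomized orthogonal transforms, an idea from [AL09, AR14]. Finally, we add up groups of coordinates with random signs. All vector norms in this appendix are Euclidean.

We use the following known facts. Here $\mathsf H$ is the orthogonal $q\times q$ Walsh–Hadamard matrix and $\Delta$ is a diagonal matrix of independent random signs.

- **(F1)** A rescaled random sample of $O(t\log^4n)$ rows of a Hadamard matrix of order $\Theta(n)$ has, with probability at least $0.99$, the ordinary RIP of order $O(t)$ with any prescribed constant accuracy [RV08]. Once this holds, independent random column signs make it preserve the norm of a fixed vector to any prescribed constant accuracy, except with probability $e^{-t}$ [KW11].
- **(F2)** The expected largest operator norm of a principal submatrix of $\mathsf H\Delta\mathsf H$ with $r$ rows is $O(\sqrt{r/q}\,\log^2q)$ [RV08, Section 3].
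- **(F3)** Let $Q$ be block diagonal with independent Haar orthogonal blocks of size $B\ge3$. If all blocks of $f$ have norm at most $\alpha$ and $\varphi$ is $1$-Lipschitz, then $\Pr[\varphi(Qf)>\mathbb E\varphi(Qf)+u]\le e^{-c_1Bu^2/\alpha^2}$ for an absolute constant $c_1>0$. This is concentration on a product of spheres [Led01].

*Proof of Theorem 3.* Only the first $k$ levels of the tree matter, so we may assume $L=O(k)$. Let $t=C_1k$ for a large constant $C_1$.

Choose powers of two $m=\Theta(t)$, $q=\Theta(tL^4)$, and $B=\Theta(\log q)$, and an integer $p$ with $pB=\Theta(t)$. Each implied constant is sufficiently large, with the constant for $q$ chosen last. In particular, $B$ divides $q/m$. Divide $[q]$ into $N=q/B$ consecutive blocks.

*The mixing matrix.* Let $U=\mathsf H\Delta\mathsf H$, with $B\times B$ blocks $U_{ij}$. With probability at least $0.98$, it has two properties:

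- **(a)** Every submatrix consisting of $p\times p$ blocks has operator norm at most $1/4$.
- **(b)** $\|U_{ij}\|_F^2\le2B^2/q$ for all $i$ and $j$.

Property (a) follows from (F2) with $r=2pB$ and Markov's inequality. For (b), index the coordinates by binary strings. An entry of $U$ depends only on the XOR of its indices, and the blocks are cosets of a subgroup. Thus $\|U_{ij}\|_F^2$ is $B$ times the squared norm of one block of $\mathsf H\Delta\mathbf 1/\sqrt q$. That squared norm has mean $B/q$. By the Hanson–Wright inequality, it exceeds $2B/q$ with probability $e^{-\Omega(B)}$. A union bound over the $N$ blocks proves (b). Fix such a matrix $U$.

*One flattening step.* Put $a=2/\sqrt N$. For $x\in\mathbb R^q$ with blocks $x_i$, define the $1$-Lipschitz function
$$\Psi(x)=\max_{|I|\le p}\Big(\sum_{i\in I}(\|x_i\|-a)_+^2\Big)^{1/2}.$$
Let $\|x\|=1$ and $\psi=\Psi(x)$. Among the $p$ largest blocks of $x$, rescale those of norm greater than $a$ to norm $a$, and call the result $f$. Then $x=f+g$, where $g$ occupies at most $p$ blocks and
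$$\|g\|=\psi,\qquad\|f\|\le1,\qquad\max_i\|f_i\|\le\alpha:=a+\psi/\sqrt p.\tag{6}$$

Take $Q$ as in (F3). By (a), we have $\Psi(UQx)\le\Psi(UQf)+\psi/4$. By (b),
$$\mathbb E\|(UQf)_i\|^2=\sum_j\|U_{ij}\|_F^2\,\|f_j\|^2/B\le2/N .$$
We bound $\mathbb E\Psi(UQf)$ in two cases.

1. If $\alpha\le2a$, then (F3) shows that some block of $UQf$ has norm above $a$ with probability at most $Ne^{-\Omega(B)}\le1/q$. Hence $\mathbb E\Psi(UQf)\le1/q$.
2. If $\alpha>2a$, then $\alpha\le2\psi/\sqrt p$. Applying (F3) to each block norm and taking the maximum gives $\mathbb E\Psi(UQf)\le\sqrt p\cdot O(\alpha\sqrt{\log q/B})\le\psi/8$.

Now apply (F3) to $\Psi(U\,\cdot)$. Except with probability $e^{-t}$, its deviation above the mean is at most
$$\alpha\sqrt{t/(c_1B)}\le O(\sqrt{t/q})+\psi/8 .$$
In this case,
$$\Psi(UQx)\le\Psi(x)/2+O(\sqrt{t/q}).\tag{7}$$

*The final reduction.* Apply $\log_2q$ such steps with independent matrices $Q$. By (7), except with probability $e^{-t}\log_2q$, the resulting unit vector has $\Psi=O(\sqrt{t/q})$. In its decomposition (6), we therefore have $\|g\|=O(\sqrt{t/q})$, and all blocks of $f$ have norm $O(1/\sqrt N)$.

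Divide the coordinates into $m$ equal groups of whole blocks. Let $G$ sum each group with independent random signs. Since $G$ has operator norm $\sqrt{q/m}$, we get $\|Gg\|=O(\sqrt{t/m})$.

Each group of $f$ has norm $O(1/\sqrt m)$. So $\|Gf\|^2$ has mean $\|f\|^2$ and is a sum of $m$ independent variables of subexponential norm $O(1/m)$. By Bernstein's inequality, it differs from $\|f\|^2$ by $O(\sqrt{t/m})$, except with probability $2e^{-t}$. Hence
$$\|G(f+g)\|=1\pm O(\sqrt{t/m}).$$

*The model-RIP.* Our matrix first applies (F1), with zero padding, to map $\mathbb R^n$ into $\mathbb R^q$. If $n\le q$, it only pads. It then applies the flattening steps and $G$.

Condition on the good events for the row sample and for $U$. When $m/t$ is large enough, the matrix preserves the squared norm of each fixed unit vector within $\delta/2$, except with probability $O(\log q)e^{-t}$. For each of the at most $(ed)^k$ rooted subtrees of size $k$, take a $1/4$-net of its unit sphere with at most $9^k$ points. For large $C_1$, all net points are preserved with probability at least $0.99$. The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net, so the $(\delta,k)$-model-RIP follows.

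The initial reduction takes $O(nL+q)$ operations. The remaining steps take $O(q\log^2q)=O(kL^6)$ operations. The same bounds hold for the transpose. □
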